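# How fragile is the fragile phase? Minimal invadability and Zipf abundances in the Lotka–Volterra model with strong uncorrelated interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the fragile phase of the random generalized Lotka–Volterra model, every internally stable equilibrium can be invaded. We determine how small the number of invaders can be. We consider uncorrelated Gaussian couplings, and take first the number of species $S$ and then the variability $\sigma$ to be large, with mean interaction $\mu\ge\sigma^2\log\sigma$. We prove that with high probability the least invadable internally stable equilibrium has
$$S\,\sigma^{-2}\exp\big[(\tfrac12+o(1))(\log\log\sigma)^2\big]$$
invaders, and that its cumulative abundances follow a Zipf law with a logarithmic correction. We also obtain the leading order of the quenched complexity of stable equilibria at this scale of invadability, and show that it differs from the annealed one. Finally, uninvadable equilibria are absent up to any fixed multiple of May's diversity bound once $\sigma$ is large. At large $\mu$, their average number is already exponentially large at four times that bound.

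## 1 Introduction

Large systems with random non-reciprocal couplings often leave a unique stable state for a regime of persistent fluctuations when the disorder increases [1, 2]. Counting fixed points is one of the few general ways to describe that regime. The average count is accessible through random matrix theory [3]. The typical count is harder, and is usually obtained with replicas [4–6].

Ecological models have two kinds of instability. An equilibrium may be unstable to fluctuations of its resident species, or it may be invaded by an absent species. For the random generalized Lotka–Volterra (rGLV) equations [7, 8], Louis-Sarrola and Ros [9] used this distinction to divide the Multiple Equilibria phase in two. In the *robust* phase some equilibria resist both perturbations, and in the *fragile* phase none does. For uncorrelated couplings their calculation, like the earlier one in [4, 5], gives a fragile phase at every $\sigma>\sqrt2$. Stable but invadable communities are also the ones that appear to organize the dynamics there [10].

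The two complexities computed in [9] concern extreme cases: either no invader is allowed, or the invaders are unconstrained. They do not say how close a fragile ecosystem comes to having a robust state. Moreover, the relevant diversities lie below the matching point of [5, 9], where those works expect the annealed approximation to be exact.

In this work we answer the question for uncorrelated couplings and large variability, by proving a lower bound on the number of invaders and constructing communities that attain it. The annealed approximation gives the wrong answer. It predicts a bounded number of invaders per resident, whereas the true number grows faster than any power of $\log\sigma$. To our knowledge, no estimate of this quantity was available, rigorous or otherwise.

## 2 The fragile phase

**Fixed points and invaders.** The rGLV equations read
$$\frac{dN_i}{dt}=N_iF_i(\vec N),\qquad F_i=1-N_i-\sum_{j=1}^S\alpha_{ij}N_j,\qquad \alpha_{ij}=\frac\mu S+\frac{\sigma}{\sqrt S}a_{ij}.\tag{1}$$
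Throughout, the entries of $A=(a_{ij})$ are independent standard Gaussians. This is the case $\gamma=0$ of [9].

An equilibrium is a vector $\vec N\ge0$ with $N_iF_i=0$ for all $i$. Its *residents* form the set $I=\{i:N_i>0\}$, and its diversity is $\phi=|I|/S$. Its *invaders* are the species $j\notin I$ with $F_j>0$. We denote their number by $\psi S$.

As in [9], an equilibrium is *internally stable* if all eigenvalues of $(\partial F_i/\partial N_j)_{i,j\in I}$ have negative real part. May's bound on the diversity of such equilibria is $\phi_{\rm May}=\sigma^{-2}$. We measure fragility by
$$\psi_{\min}=\min\{\psi(\vec N):\ \vec N\text{ an internally stable equilibrium}\}.$$
Equivalently, $\psi_{\min}S$ is the least number of species that must be removed from the pool for a stable uninvadable equilibrium to exist.

**Complexity at given invadability.** Set
$$L=\log(1/\phi_{\rm May})=2\log\sigma,\qquad \ell=\log L,\qquad k_0=S\phi_{\rm May},\qquad\beta=\sqrt{k_0}.$$
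For $K>0$ and $\lambda\ge0$, let $\mathcal N(K,\lambda)$ be the number of equilibria with
$$\phi\le K\phi_{\rm May},\qquad \psi\le e^{\lambda\ell^2}\phi_{\rm May}.$$
Let $\mathcal N^{\rm st}(K,\lambda)$ count the internally stable ones among them. "With high probability" (w.h.p.) always refers to $S\to\infty$ at fixed $\sigma$ and $\mu$.

## 3 The truncated Kac–Rice computation

**The Kac–Rice density.** For a nonzero equilibrium with average abundance $m=S^{-1}\sum_iN_i$, put $u=\vec N/|\vec N|$ and $t=\beta(\mu m-1)/|\vec N|$, where $|\cdot|$ is the Euclidean norm. Then
$$F_i=-\frac{|\vec N|}{\beta}\big(t+\beta u_i+(Au)_i\big).$$
An absent species $j$ therefore invades exactly when $(Au)_j<-t$. We call $t$ the *threshold* of the equilibrium. The residents satisfy
$$A_{II}u=-h,\qquad h=t\vec 1+\beta u.\tag{2}$$

Fix $I$ with $|I|=k$, and let $w\ge0$ be a weight. The Kac–Rice formula [11] gives
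$$\Big\langle\sum_{(u,t)\text{ solving (2)}}w(u,t,A)\Big\rangle=\int du\,dt\,\frac{e^{-|h|^2/2}}{(2\pi)^{k/2}}\,\big\langle\mathcal J\,w\ \big|\ A_{II}u=-h\big\rangle .\tag{3}$$
Here $u$ ranges over the positive part of the unit sphere. The Jacobian is $\mathcal J=|\det[(\beta+A_{II})E_u,\vec1\,]|$, where the columns of $E_u$ form an orthonormal basis of $u^\perp$.

**Outline of the computation.** This paragraph is informal. The proofs are in the Appendix.

Having few invaders requires $t^2/2\gtrsim L-\lambda\ell^2$. After summing over $I$, the weight of $u$ in (3) is roughly
$$\exp\big[k_0(K\lambda\ell^2-D)\big],\qquad D=t\|u\|_1/\beta .$$
The average is thus dominated by vectors with small $\|u\|_1$, which carry most of their Euclidean norm on a few species. These species must support one another very strongly, and a typical matrix contains no such group.

To quantify this, rank the species by abundance. Let $D_n$ be the contribution of the first $n$ to $D$, and let $R_n=nt^2\sum_{i>n}u_i^2/(2k_0)$. A bound on the norms of all $n\times n$ principal submatrices forces $R_n\gtrsim D_n$ at most scales $n$. A majorization inequality gives, in an averaged sense, $dD_n/d\log n\ge\sqrt{2R_n}$. Hence $\sqrt{2D_n}$ grows at least as fast as $\log n$. The constraint operates for $k_0/L\ll n\ll k_0$, a range of logarithmic length $\ell$, so $D\gtrsim\ell^2/2$.

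For the converse, we assemble a community one species at a time, starting from the most abundant and nearly saturating the constraint at each rank. We then remove a few species to obtain an exact stable equilibrium.

Several ingredients have precedents. Constraining a first moment at all intermediate scales is familiar from the generalized random energy model [12]. Sequential selection of Gaussian submatrices appears in [13], and rejection sampling at a cost set by information in [14]. The last step uses Katzenelson's path following for piecewise linear maps [15].

## 4 Results

**The quenched complexity.** Our main result is the following.

**Theorem 1.** *Fix $K>0$, $\lambda\ge0$ and $\varepsilon>0$. There is $\sigma_0$ such that the following holds for every $\sigma\ge\sigma_0$.*

*(i) For every real $\mu$, w.h.p.*
$$\mathcal N(K,\lambda)\le\exp\big[S\phi_{\rm May}\,\ell^2\,(K\lambda-\tfrac12+\varepsilon)\big].$$

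*(ii) If $K\le1$, $K\lambda>\frac12$ and $\mu\ge\sigma^2\log\sigma$, then w.h.p.*
$$\mathcal N^{\rm st}(K,\lambda)\ge\exp\big[S\phi_{\rm May}\,\ell^2\,(K\lambda-\tfrac12-\varepsilon)\big].$$

When the exponent in (i) is negative, there is no such equilibrium. Some lower bound on $\mu$ is necessary in (ii). Indeed, Lemma 1 below shows that $t\ge\sqrt L$, and the definition of $t$ then forces $\mu\ge\sigma^2\sqrt{L/K}$.

**Corollary 2 (minimal invadability).** *For every $\varepsilon>0$, all sufficiently large $\sigma$ and every $\mu\ge\sigma^2\log\sigma$, w.h.p.*
$$e^{(\frac12-\varepsilon)(\log\log\sigma)^2}\le\frac{\psi_{\min}}{\phi_{\rm May}}\le e^{(\frac12+\varepsilon)(\log\log\sigma)^2}.$$
*The lower bound holds for every real $\mu$.*

**Abundances.** For $s\in[0,1]$, let $\Pi(s)$ be the share of the total abundance held by the $\lfloor k_0L^{-s}\rfloor$ most abundant species. Call an equilibrium *$\varepsilon$-Zipf* if
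$$\sup_{s\in[0,1]}\big|\Pi(s)-(1-s)^2\big|\le\varepsilon .$$
This is the cumulative form of the rank–abundance law $N_{(n)}\propto n^{-1}\log(nL/k_0)$ on $k_0/L<n<k_0$.

**Theorem 3.** *Fix $K>0$, $\lambda\ge0$ and $\varepsilon\in(0,1)$. For all sufficiently large $\sigma$ and every real $\mu$, w.h.p. at most*
$$\exp\big[S\phi_{\rm May}\ell^2(K\lambda-\tfrac12-\tfrac\varepsilon5)\big]$$
*of the equilibria counted by $\mathcal N(K,\lambda)$ fail to be $\varepsilon$-Zipf. If $\mu\ge\sigma^2\log\sigma$, then w.h.p. every internally stable equilibrium attaining $\psi_{\min}$ is $\varepsilon$-Zipf.*

Under the assumptions of Theorem 1(ii), the exceptions are an exponentially small fraction of the total.

**Comparison with the annealed count.**

**Proposition 4.** *Fix $K>0$, $\lambda\ge0$ and $\varepsilon>0$. For all sufficiently large $\sigma$, every $\mu\ge\sigma^2\log^2\sigma$ and all large $S$:*

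*(a) $\log\langle\mathcal N(K,\lambda)\rangle/(S\phi_{\rm May}\ell^2)$ is within $\varepsilon$ of $K\lambda$.*

*(b) For an absolute constant $C$, the average number of equilibria with $\phi\le\phi_{\rm May}$ and $\psi\le C\phi_{\rm May}$ is exponentially large in $S$.*

*(c) If $K\ge4$, the average number of uninvadable equilibria with $\lfloor KS\phi_{\rm May}\rfloor$ residents is exponentially large in $S$.*

The annealed count thus misses the term $-\frac12$ in Theorem 1. Taking $\lambda=0$ in Theorem 1(i) shows that the equilibria in (c) are absent with high probability. The diversity of any uninvadable equilibrium therefore exceeds May's bound by a factor that diverges with $\sigma$.

These diversities lie below the matching point. At $\gamma=0$, the cavity equations recalled in [9] give $\phi_{\rm Match}\sim L\,\phi_{\rm May}$ for large $\sigma$. The equality of quenched and annealed complexities expected below $\phi_{\rm Match}$ [5, 9] consequently fails at large $\sigma$, even as a criterion for the existence of equilibria.

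## 5 Discussion

At large variability, removing a fraction $\sigma^{-2+o(1)}$ of the species pool is enough to create a stable uninvadable state. Measured against the size of the community, however, this is a large intervention: the species removed must outnumber the residents by more than any power of $\log\sigma$.

The communities that resist invasion best are hierarchical. Each logarithmic range of ranks helps to sustain the more abundant ones, and this produces a Zipf law although the species are statistically identical and the couplings are Gaussian.

The results have three limitations. They are asymptotic in $\log\log\sigma$, and give no numerical estimate at the values of $\sigma$ plotted in [9]. Internal stability is meant in the sense of [9], and we do not study the Jacobian weighted by the abundances. Finally, we treat only $\gamma=0$. It would be natural to follow $\psi_{\min}$ as the reciprocity increases, since it is an order parameter for the fragile-to-robust transition. It also remains to locate the smallest diversity at which uninvadable equilibria do exist.

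## References

[1] R. M. May, Nature **238**, 413 (1972).

[2] H. Sompolinsky, A. Crisanti and H.-J. Sommers, Phys. Rev. Lett. **61**, 259 (1988).

[3] G. Ben Arous, Y. V. Fyodorov and B. A. Khoruzhenko, *Counting equilibria of large complex systems by instability index*, PNAS **118** (2021), arXiv:2008.00690.

[4] V. Ros, F. Roy, G. Biroli, G. Bunin and A. M. Turner, Phys. Rev. Lett. **130**, 257401 (2023), arXiv:2212.01837.

[5] V. Ros, F. Roy, G. Biroli and G. Bunin, *Quenched complexity of equilibria for asymmetric Generalized Lotka-Volterra equations*, J. Phys. A **56**, 305003 (2023), arXiv:2304.05284.

[6] B. Lacroix-A-Chez-Toine, P. Le Doussal and V. Ros, *Typical number and stability of equilibria in large non-reciprocal complex systems*, arXiv:2611.08324.

[7] M. Opper and S. Diederich, Phys. Rev. Lett. **69**, 1616 (1992).

[8] G. Bunin, Phys. Rev. E **95**, 042414 (2017).

[9] T. Louis-Sarrola and V. Ros, *Fragile vs robust Multiple Equilibria phases in generalized Lotka-Volterra model with non-reciprocal interactions*, arXiv:2602.10856.

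[10] T. Arnoulx de Pirey and G. Bunin, Phys. Rev. X **14**, 011037 (2024).

[11] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*, Wiley (2009), Chapter 6.

[12] B. Derrida, J. Physique Lett. **46**, L401 (1985).

[13] D. Gamarnik and Q. Li, *Finding a large submatrix of a Gaussian random matrix*, Ann. Statist. **46**, 2511 (2018).

[14] P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan, *The communication complexity of correlation*, IEEE Trans. Inf. Theory **56**, 438 (2010).

[15] J. Katzenelson, *An algorithm for solving nonlinear resistor networks*, Bell Syst. Tech. J. **44**, 1605 (1965).

[16] G. Ben Arous and O. Zeitouni, *Large deviations from the circular law*, ESAIM Probab. Stat. **2**, 123 (1998).

[17] A. W. Marshall, I. Olkin and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, Springer (2011).

[18] Z. D. Bai and Y. Q. Yin, *Limiting behavior of the norm of products of random matrices and two problems of Geman–Hwang*, Probab. Theory Relat. Fields **73**, 555 (1986).

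# Appendix

Section A contains the first-moment estimates. Section B proves the upper bound on the number of equilibria and the bound on exceptions to the Zipf law. Section C builds approximate equilibria, and Section D makes them exact and checks their stability. Section E completes the proofs.

We always take $\sigma$ large, and then $S$ large depending on $\sigma$ and $\mu$. The symbols $O$, $o$ and $\asymp$ refer to $\sigma\to\infty$. Like the constants $c,C>0$, they may depend on $K$, $\lambda$ and the parameter $\delta$ of Section C, but not on $S$ or $\mu$. We write $o_S(1)$ for a quantity that vanishes as $S\to\infty$, and $\bar\Phi$ for the standard Gaussian tail. We use twice the Chernoff bound
$$\mathbb P(\chi_n^2\ge y)\le L^{n/2}e^{-(1-1/L)y/2}.\tag{4}$$

## A First-moment estimates

### A.1 The basic bound

Define $t_0>0$ and $D(u)$ by
$$t_0^2/2=L-\lambda\ell^2-3\ell,\qquad D(u)=t_0\|u\|_1/\beta .$$
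Write $\mathbb P_{u,t}$ for probability conditional on (2).

**Lemma 1.** *The average number of equilibria counted by $\mathcal N(K,\lambda)$ that have $t<t_0$ is $o_S(1)$. For any event $\mathcal G$ and any measurable set $U$ of unit vectors, the number $\mathcal N_U$ of those with $t\ge t_0$ and $u\in U$ satisfies*
$$\langle\mathcal N_U1_{\mathcal G}\rangle\le e^{k_0(K\lambda\ell^2+C\ell)}\sup_{u\in U,\ t\ge t_0}e^{-k_0D(u)}\,\mathbb P_{u,t}(\mathcal G)^{1/2}.\tag{5}$$

*Proof.* Almost surely each support carries at most one equilibrium. The zero equilibrium has $\psi=1$ and is not counted.

The columns of $A_{II}E_u$ are independent of each other and of $A_{II}u$. Hadamard's inequality therefore gives $\langle\mathcal J^2\rangle\le k(k_0+k)^{k-1}$, also conditionally on (2). The unit sphere has area at most $k(2\pi e/k)^{k/2}$. For $1\le k\le Kk_0$ it follows that
$$\binom Sk\cdot\text{area}\cdot(2\pi)^{-k/2}\langle\mathcal J^2\rangle^{1/2}\le k\Big(\frac{eS}k\Big)^k\Big(e+\frac{ek_0}k\Big)^{k/2}\le e^{kL+Ck_0}.$$

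Given $A_{II}$, the number of invaders is binomial with mean $(S-k)\bar\Phi(t)$. For $t<t_0$ this mean is at least $L^2k_0e^{\lambda\ell^2}$, because $\bar\Phi(t_0)\ge e^{-t_0^2/2}/(3t_0)$. The constraint on $\psi$ then has probability at most $e^{-k_0L^2/8}$. Since $\int e^{-|h|^2/2}dt\le\sqrt{2\pi}$, formula (3) gives the first claim.

For $t\ge t_0$ we have $|h|^2/2\ge kt^2/2+k_0D(u)$. Apply Cauchy–Schwarz to $\mathcal J1_{\mathcal G}$ in (3), integrate over $t\ge t_0$, and sum over $k$. This gives (5). ∎

### A.2 May's bound for all subcommunities

**Lemma 2.** *Fix $K>1$, $\sigma$ and $\mu$. W.h.p. every internally stable equilibrium has $\phi\le K\phi_{\rm May}$.*

*Proof.* We use the theorem of Ben Arous and Zeitouni [16]. The empirical spectral measure of a $k\times k$ real standard Gaussian matrix divided by $\sqrt k$ satisfies a large deviation principle at speed $k^2$, with a good rate function that vanishes only at the uniform law on the unit disc.

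Let $|I|=k>Kk_0$. If $\mu=0$, stability confines the spectrum of $A_{II}/\sqrt k$ to $\{\mathrm{Re}\,z\ge-K^{-1/2}\}$. The measures supported there form a closed set that excludes the circular law, so this has probability at most $e^{-ck^2}$.

A nonzero $\mu$ shifts each entry by $\mu/(\sigma\sqrt S)$. The likelihood ratio of this shift has second moment at most $e^{\mu^2S/\sigma^2}$. Cauchy–Schwarz and a union bound over the $2^S$ supports finish the proof. ∎

### A.3 The annealed count

*Proof of Proposition 4.* The upper bound in (a) is Lemma 1 with no restriction on $\mathcal G$ or $U$.

For the lower bounds take $k=\lfloor Kk_0\rfloor$. Given $\omega$ with $c\le\omega\le Ce^{\lambda\ell^2}$, define $t_1$ by $S\bar\Phi(t_1)=\omega k$. Then $t_1^2\sim2L$. Put $r=k/(t_1\beta)$, and restrict (3) to
$$t_1\le t\le t_1+\tfrac1k,\qquad \tfrac r2\le\sum_{i\ge2}u_i\le r,\qquad\sum_{i\ge2}u_i^2\le\tfrac12 .$$
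In this region $\beta\mu\|u\|_1/S>t$. Each solution of (2) is therefore an equilibrium, with $|\vec N|=\beta/(\beta\mu\|u\|_1/S-t)$.

We estimate the three factors in (3).

- A uniform point of the simplex $\{u_i>0,\ \sum_{i\ge2}u_i\le r\}$ has squared norm close to $2K/t_1^2$. The area of the region is thus at least $r^{k-1}/(2(k-1)!)$.
- In the region, $|h|^2/2\le k\big(t_1^2/2+1+\frac1{2K}+o_S(1)\big)$.
- The quantity $\mathcal J/\sqrt k$ is the absolute determinant of a standard Gaussian matrix of size $k-1$ plus a deterministic matrix. The absolute determinant is even and convex in each column, so deleting the deterministic part does not increase its mean. Hence $\langle\mathcal J\rangle\ge(k/e)^{k/2}e^{-k\,o_S(1)}$.

Multiplying by $\binom Sk$, the average number of these equilibria is at least
$$\exp k\Big[\log\omega+\tfrac12\big(\log K+1-\tfrac1K\big)-o(1)\Big].$$
With conditional probability at least $\frac12$, such an equilibrium has at most $2\omega k$ invaders. Taking $\omega=e^{\lambda\ell^2}/(2K)$ gives (a), and taking $K=1$, $\omega=2$ gives (b).

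For $\omega=1$, there is no invader with conditional probability at least $e^{-k(1+o(1))}$. The resulting rate is $\frac12(\log K-1-1/K)-o(1)$, which is positive for $K\ge4$. This gives (c). ∎

## B The upper bound on the complexity

### B.1 The typical event

Set $n_-=\lceil k_0\ell^5/L\rceil$ and $n_+=\lfloor k_0/\ell^3\rfloor$, so that $\log(n_+/n_-)=\ell-o(\ell)$. Let $\mathcal G$ be the event that
$$\|A_{TT}\|^2\le|T|\,t_0^2+k_0/4\qquad\text{for all }T\text{ with }|T|\le n_+ .$$

This event holds w.h.p. To see it, fix $|T|=n$ and take a $1/L$-net of the unit sphere with at most $(3L)^n$ points. The maximum of $|A_{TT}v|$ over the net is at least $(1-1/L)\|A_{TT}\|$. By (4), the probability of a violation at size $n$ is at most
$$\Big(\frac{eS}n\Big)^n(3L)^nL^{n/2}e^{-(1-3/L)(nt_0^2/2+k_0/8)}\le e^{n(\log(ek_0/n)+C\ell^2)-k_0/9}\le e^{-k_0/10}.$$

On $\mathcal G$, an equilibrium with $t\ge t_0$ has $k>n_+$ residents, since $\|A_{II}\|^2\ge|h|^2\ge kt_0^2+k_0$. By (5), we may also discard all $u$ with $D(u)>(K\lambda+1)\ell^2$.

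For the remaining $u$, order the residents so that $u_1\ge u_2\ge\cdots$, and define
$$q_n=\sum_{i>n}u_i^2,\qquad X_n=1-q_n,\qquad D_n=\frac14+\frac{t_0}\beta\sum_{i\le n}u_i,\qquad R_n=\frac{nt_0^2q_n}{2k_0}.$$
Since $nq_n\le nu_n\|u\|_1\le\|u\|_1^2$, we have
$$\tfrac14\le D_n\le C\ell^2,\qquad R_n\le C\ell^4,\qquad 0<q_n\le C/\ell\qquad(n_-\le n\le n_+).\tag{6}$$

### B.2 Costly ranks

For a set $E$ of positive integers, let $|E|_{\log}=\sum_{n\in E}1/(n+1)$. Put $\theta=\ell^{-1/10}$. Call a rank $n\in[n_-,n_+]$ *costly* if
$$R_n\le\min\big\{(1-\theta)D_n,\ \ell^{-3/2}D_n^2\big\}.$$

**Lemma 3.** *If the set $E$ of costly ranks has $|E|_{\log}\ge\ell^{3/4}$, then $\mathbb P_{u,t}(\mathcal G)\le\exp(-ck_0\ell^{41/20})$ for all $t\ge t_0$.*

*Proof.* Conditionally on (2), $A_{II}$ has the law of $G-(Gu+h)u^\top$, with $G$ standard Gaussian. For $T=\{1,\dots,n\}$ and $i\le n$, this gives
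$$(A_{TT}u_T)_i=\xi_i^{(n)}-X_nh_i,\qquad \xi_i^{(n)}=\sum_{j\le n}G_{ij}u_j-X_n(Gu)_i .$$
The $\xi_i^{(n)}$ are centered Gaussians, independent for different $i$, and $\langle\xi_i^{(n)}\xi_i^{(n')}\rangle=X_nq_{n'}$ for $n\le n'$.

Let $h_i^0=t_0+\beta u_i\le h_i$, and define
$$V_n^2=\sum_{i\le n}(h^0_i)^2=nt_0^2+k_0(2D_n-\tfrac12+X_n),\qquad Y_n^2=nt_0^2+\tfrac{k_0}4 .$$
For $n\in[n_-,n_+]$, both lie between $nt_0^2$ and $4nt_0^2$. The variables
$$g_n=\frac{\sum_{i\le n}h_i^0\xi_i^{(n)}}{V_n\sqrt{X_nq_n}}$$
are standard Gaussians, and $\langle g_ng_{n'}\rangle\le V_n/V_{n'}\le2\sqrt{n/n'}$ for $n\le n'$.

On $\mathcal G$ we have $|A_{TT}u_T|\le\sqrt{X_n}\,Y_n$. Projecting on $h^0_T$ yields
$$g_n\ge(\sqrt{X_n}V_n-Y_n)/\sqrt{q_n}.$$
For costly $n$, (6) gives
$$X_nV_n^2-Y_n^2=2k_0(X_nD_n-R_n)+k_0\big(X_n^2-\tfrac12X_n-\tfrac14\big)\ge\theta k_0D_n .$$
Therefore, on $\mathcal G$,
$$g_n\ge\frac{\theta k_0D_n}{4\sqrt{2k_0R_n}}\ge\frac\theta6\sqrt{k_0}\,\ell^{3/4}.$$

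Each interval $[n,2n)$ has logarithmic measure less than 1. We can thus choose $p\ge\ell^{3/4}$ costly ranks with successive ratios at least 2. The sum of the corresponding $g_n$ has variance at most $11p$. The Gaussian tail bound gives $\mathbb P_{u,t}(\mathcal G)\le\exp(-cp\,\theta^2k_0\ell^{3/2})$, which proves the claim. ∎

### B.3 Growth of the cumulative abundance

The next lemma is an instance of the Tomić–Weyl majorization argument [17].

**Lemma 4.** *Let $u_1\ge\dots\ge u_{n_2}>0$, $\rho>0$ and $E\subset[n_1,n_2)$. If $\sum_{i<j\le n_2}u_j^2\ge\rho/i$ for every $i\in E$, then*
$$\sum_{n_1<j\le n_2}u_j\ge\sqrt\rho\,|E|_{\log}.$$

*Proof.* Put $z_{i+1}=\sqrt{\rho/(i(i+1))}$ for $i\in E$, and $z_j=0$ otherwise. If $i'$ is the first element of $E$ with $i'\ge i$, then
$$\sum_{j>i}z_j^2\le\rho/i'\le\sum_{i<j\le n_2}u_j^2 .$$
If there is no such element, the left side is zero. All tail sums of $u_j^2-z_j^2$ are therefore nonnegative. Since $1/u_j$ is nondecreasing, summation by parts over $n_1<j\le n_2$ gives
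$$\sum_j(u_j-z_j)\ge\sum_j\frac{u_j^2-z_j^2}{2u_j}\ge0 .$$
Finally, $z_{i+1}\ge\sqrt\rho/(i+1)$ for $i\in E$. ∎

**Lemma 5.** *Suppose the costly ranks have logarithmic measure less than $\ell^{3/4}$. Then, uniformly in $u$ and in $n_-\le n<n'\le n_+$,*
$$\sqrt{2D_{n'}}-\sqrt{2D_n}\ge\log(n'/n)-o(\ell).\tag{7}$$

*Proof.* By (6), the integers in $[n,n']$ split into $O(\theta^{-1}\log\ell)$ intervals $[n_1,n_2]$ with $D_{n_2}\le(1+\theta)D_{n_1}$. Fix one of them, and let $r\ge\ell^{-2}$. If $R_i\ge r$ and $i\le n_2\ell^{-7}$, then
$$\frac{it_0^2(q_i-q_{n_2})}{2k_0}=R_i-\frac i{n_2}R_{n_2}\ge(1-\theta)r .$$
Apply Lemma 4 with $\rho=2(1-\theta)rk_0/t_0^2$. Adding the ranks above $n_2\ell^{-7}$, we obtain
$$\big|\{i\in[n_1,n_2]:R_i\ge r\}\big|_{\log}\le\frac{D_{n_2}-D_{n_1}}{\sqrt{2(1-\theta)r}}+C\log\ell .$$

A rank in $[n_1,n_2]$ that is not costly has $R_i\ge(1-\theta)D_{n_1}$ or $R_i\ge\ell^{-3/2}D_{n_1}^2$. Using these two values of $r$, such ranks have logarithmic measure at most
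$$(1+C\theta)\big(\sqrt{2D_{n_2}}-\sqrt{2D_{n_1}}\big)+C\ell^{3/4}.$$
Sum over the intervals and add the costly ranks. Since $\sqrt{D_{n'}}=O(\ell)$, the total error is $O(\theta\ell+\theta^{-1}\ell^{3/4}\log\ell)=o(\ell)$. ∎

### B.4 Counting

*Proof of Theorem 1(i).* By Lemmas 1 and 3, w.h.p. every equilibrium counted by $\mathcal N(K,\lambda)$ has $t\ge t_0$ and satisfies the hypothesis of Lemma 5. Taking $n=n_-$ and $n'=n_+$ in (7) gives
$$D(u)\ge(\tfrac12-o(1))\ell^2 .$$
Insert this in (5) and apply Markov's inequality. ∎

*Proof of the first part of Theorem 3.* By (5), w.h.p. the number of counted equilibria with $D(u)>(\frac12+\frac\varepsilon4)\ell^2$ is at most the stated bound. Consider any other counted equilibrium, and let $n=\lfloor k_0L^{-s}\rfloor\in[n_-,n_+]$. Applying (7) on $[n_-,n]$ and on $[n,n_+]$ gives
$$1-s-o(1)\le\sqrt{2D_n}/\ell\le1-s+\varepsilon/4+o(1).$$
Also $1-o(1)\le2D(u)/\ell^2\le1+\varepsilon/2$. Since $\Pi(s)=(D_n-\frac14)/D(u)$, we obtain
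$$|\Pi(s)-(1-s)^2|\le3\varepsilon/4+o(1).$$
The remaining values of $s$ are within $o(1)$ of 0 or 1, and are covered by the monotonicity of $\Pi$. ∎

## C Assembling a community

We now work under the assumptions of Theorem 1(ii). After decreasing $K$ slightly, we may assume $K<1$. Fix $\delta\in(0,\frac1{20})$ with $K\lambda>\frac12+7\delta$, and set
$$k=\lfloor Kk_0\rfloor,\qquad b=\frac\beta{\sqrt k}\ge K^{-1/2}>1,\qquad \frac{t^2}2=L-\lambda\ell^2+2\ell .$$

### C.1 The abundance profile

Define
$$p(x)=(1+\delta)\log(xL)+\delta\ell(1+\sqrt x),\qquad y(x)=b^2p(x)/x .$$
On $[1/L,2]$ the function $p$ is increasing, and $p\asymp\ell$. By the intermediate value theorem there is $x_0\asymp\ell^2/L$ such that, with $x_1=1+x_0$,
$$b^2\int_{x_0}^{x_1}\frac{p(x)^2}{x^2}\,dx+\ell^{1/2}=t^2 .$$
For $1\le n\le k$ put
$$u_n=\frac{y(x_0+n/k)}{t\beta},\qquad h_n=t+\beta u_n,\qquad X_n=\sum_{j\le n}u_j^2,\qquad q_n=1-X_n .$$
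Let $\eta^2=q_k=1-|u|^2$. Riemann sums give
$$\eta=\frac{\ell^{1/4}}t+o_S(1),\qquad\sqrt k\,u_n\ge\frac{c\ell}t,\qquad m_0:=\frac{\|u\|_1}{\sqrt k}\asymp\frac{\ell^2}t .\tag{8}$$

Our target is the random $k\times k$ matrix
$$\tilde A=G-(Gu+\eta Z+h)u^\top,\tag{9}$$
where the matrix $G$ and the vector $Z$ are independent and standard Gaussian. Its law is that of $G$ conditioned on $Gu+\eta Z=-h$.

Let $\rho_n$ be the density of the upper left $n\times n$ block of $\tilde A$ with respect to the standard Gaussian measure, with $\rho_0=1$. Set $\Lambda_n=\log(\rho_n/\rho_{n-1})$, and
$$\Lambda_*=\frac{t^2}2+b^2\big(\tfrac12+7\delta\big)\ell^2,\qquad\pi_*=e^{-\ell^{3/2}/4}.$$

### C.2 The cost of one species

**Lemma 6.** *Outside an event of probability $o_S(1)$, uniformly in $n$, the conditional probability that $\Lambda_n>\Lambda_*$ given the preceding block is at most $\pi_*/4$.*

*Proof. Step 1: the exact increment.* The rows of $\tilde A$ are independent. The first $n$ entries of row $i$ have density
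$$q_n^{-1/2}\exp\Big(\frac{h_i^2}2-\frac{r_{i,n}^2}{2q_n}\Big),\qquad r_{i,n}=h_i+\sum_{j\le n}\tilde A_{ij}u_j ,$$
and $r_{i,n}$ is Gaussian with mean $q_nh_i$ and variance $X_nq_n$. The new row thus contributes to $\Lambda_n$ the amount
$$-\tfrac12\log q_n+\tfrac12X_nh_n^2-h_n\sqrt{X_nq_n}\,\xi-\tfrac12X_n\xi^2,$$
where $\xi$ is standard Gaussian and independent of the preceding block. Note that $-\frac12\log q_n\le\ell$.

For $i<n$, the new column is $\tilde A_{in}=-d_i+\sqrt{1-\kappa}\,\xi_i'$. Here $d_i=u_nr_{i,n-1}/q_{n-1}$, $\kappa=u_n^2/q_{n-1}$, and the $\xi'_i$ are fresh standard Gaussians. The column contributes
$$\tfrac12|d|^2-\sqrt{1-\kappa}\;d\cdot\xi'-\tfrac12\sum_{i<n}\big(\log(1-\kappa)+\kappa\xi_i'^2\big).$$
At fixed $\sigma$, both $u_n^2$ and $\kappa$ are of order $1/k$. By Chebyshev's inequality, the last sum tends to zero in probability, uniformly in $n$. So does $|d|^2-\Theta^2$, where
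$$\Theta^2=u_n^2\sum_{i<n}h_i^2+nu_n^2X_n/q_n .$$
Consequently, for all preceding blocks outside an event of probability $o_S(1)$, the bound
$$\Lambda_n\le\ell+1+\tfrac12X_nh_n^2+\tfrac12\Theta^2+\ell^{3/4}\big(h_n\sqrt{q_n}+\Theta\big)\tag{10}$$
fails with conditional probability at most $4e^{-\ell^{3/2}/2}+o_S(1)\le\pi_*/4$.

*Step 2: the size of the terms.* Write $x=x_0+n/k$, $p=p(x)$, $y=y(x)$ and $\mathcal D=\int_{x_0}^xp(s)\,ds/s$. We have $h_n=t+y/t\le2t$. Up to errors $o_S(1)$,
$$t^2q_n=b^2\int_x^{x_1}\frac{p(s)^2}{s^2}ds+\ell^{1/2},\qquad u_n^2\sum_{i<n}h_i^2=\frac{b^2p^2(x-x_0)}{x^2}+\frac{y^2}{t^2}(2\mathcal D+X_n).$$
Both $t^2q_n$ and $t^2nu_n^2$ are at most $C\ell^2/x$. Treating $x\le\frac12$ and $x>\frac12$ separately gives $nu_n^2/q_n\le C\ell^{3/2}$. Hence $h_n\sqrt{q_n}+\Theta\le C\ell/\sqrt x$.

Using $X_nh_n^2\le t^2-t^2q_n+2y+y^2/t^2$, the right side of (10) is at most
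$$\frac{t^2}2+b^2\Big[\frac px+\frac{p^2}{2x}-\frac12\int_x^{x_1}\frac{p(s)^2}{s^2}ds\Big]+y\Big[\frac{y(\mathcal D+1)}{t^2}-\frac{px_0}{2x}\Big]+\frac{C\ell^{7/4}}{\sqrt x}.\tag{11}$$

*Step 3: the two brackets.* Let $p_1=p(x_1)\le(1+4\delta)\ell$. Integrating by parts, the first bracket equals
$$\frac px+\frac{p_1^2}{2x_1}-\int_x^{x_1}\frac{p(s)p'(s)}s\,ds .$$
Use $p(s)\ge p$ and $p'(s)=(1+\delta)/s+\delta\ell/(2\sqrt s)$. The bracket is then at most
$$\frac{p_1^2}2+p_1(1+\delta+\delta\ell)-\frac{\delta p}x-\frac{\delta\ell p}{\sqrt x}\ \le\ \big(\tfrac12+6\delta\big)\ell^2-\frac{\delta p}x-\frac{\delta^2\ell^2}{\sqrt x}.$$

The second bracket is at most $\delta$. Indeed, $x_0\asymp\ell^2/t^2$ and $\mathcal D+1\le C\ell(1+\log(x/x_0))$, so
$$\frac{y(\mathcal D+1)}{t^2}\le C\,\frac{px_0}x\,\frac{1+\log(x/x_0)}\ell .$$
This is at most $px_0/(2x)$ if $x/x_0\le\ell$, and at most $\delta$ otherwise.

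Since $y=b^2p/x$, the two negative terms from the first bracket absorb the last two terms of (11). What remains is at most $\Lambda_*$. ∎

### C.3 Finding the species in the pool

**Lemma 7.** *Fix $k$ disjoint groups of $\lceil Le^{\Lambda_*}\rceil$ species. One can couple $A$ with a matrix $\tilde A$ of law (9), a set $\mathcal F\subset\{1,\dots,k\}$, and a species $i_n$ from group $n$ for each $n\notin\mathcal F$, so that*
$$a_{i_ni_{n'}}=\tilde A_{nn'}\qquad(n,n'\notin\mathcal F).$$
*Moreover, w.h.p. $|\mathcal F|\le\pi_*k$ and $|u_{\mathcal F}|^2\le\pi_*$.*

*Proof.* We build $\tilde A$ one row and column at a time. At step $n$, the $2n-1$ new entries must have conditional density $e^{\Lambda_n}$ with respect to the standard Gaussian measure.

Each species of group $n$ supplies a proposal. The proposal consists of its self-coupling and its couplings with the species already chosen, completed by fresh Gaussians at the earlier indices in $\mathcal F$. These proposals are independent standard Gaussian vectors, independent of the past.

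Accept each proposal with probability $e^{\Lambda_n-\Lambda_*}1\{\Lambda_n\le\Lambda_*\}$. Let $P$ be the conditional probability of $\{\Lambda_n\le\Lambda_*\}$ under the target law. Some proposal is accepted with probability at least
$$1-e^{-PL}\ge P(1-e^{-L}).$$
The first accepted proposal has the target law conditioned on $\Lambda_n\le\Lambda_*$.

Use an independent coin to reduce the success probability to exactly $P(1-e^{-L})$. The sub-probability law produced on success is then dominated by the target law. On failure, put $n$ in $\mathcal F$ and draw the new entries from the normalized remainder. The resulting matrix has exactly the law (9).

By Lemma 6, the conditional failure probability is at most $\pi_*/2$, outside histories of probability $o_S(1)$. Take the weights $c_n=1/k$ or $c_n=u_n^2$. The sum $\sum_nc_n1\{n\in\mathcal F\}$ differs from its compensator by a martingale of variance at most $\sum_nc_n^2=o_S(1)$. This proves both bounds. ∎

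## D From the target matrix to a stable equilibrium

**Lemma 8.** *W.h.p. the matrix (9) has the following property. For every $\mathcal F$ with $|\mathcal F|\le\pi_*k$ and $|u_{\mathcal F}|^2\le\pi_*$, there is a set $J$ disjoint from $\mathcal F$, with $|J|\ge(1-\delta)k$, such that the couplings $\tilde A_{JJ}$ give an internally stable equilibrium of (1) with support $J$. Its threshold $\hat t$ is positive and satisfies $\hat t^2/2\ge t^2/2-\ell$.*

*Proof.* Put
$$W=\frac G{\sqrt k},\quad B=b+W,\quad \mathbf e=\frac{\vec1}{\sqrt k},\quad\zeta=\frac Z{\sqrt k},\quad f=Bu+t\mathbf e+\eta\zeta,\quad\nu=\frac\mu{b\sigma^2}\ge cL .$$
Then $(\beta+\tilde A)/\sqrt k=B-fu^\top$. The corresponding matrix $1+\alpha$ equals $M/b$, where
$$M=B-fu^\top+\nu\,\mathbf e\mathbf e^\top .$$

Let $\tau=\exp(-\ell^{5/4})$. Call $J\subset\{1,\dots,k\}$ *admissible* if $|J^c|\le\tau k$ and $|u_{J^c}|^2\le\tau$. There are at most $e^{k\tau\log(e/\tau)}$ admissible sets. Below, $\epsilon$ denotes any quantity of modulus at most $\tau^c$. It is smaller than every fixed power of $1/L$.

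*Step 1: resolvent estimates.* Bai and Yin [18] proved that $\limsup_{k\to\infty}\|W^j\|\le j+1$ almost surely, for each fixed $j$. In particular $\|W\|\le3$ w.h.p. On that event, $\|W_{JJ}^j\|$ is a Lipschitz function of $G$ with constant $j3^j/\sqrt k$. The same holds for $v^\top W_{JJ}^jv'$ with fixed unit vectors $v,v'$. We apply Gaussian concentration to Lipschitz extensions of these functions.

Fix $b_1\in(1,K^{-1/2})$ and $j_0$ with $j_0+3\le b_1^{j_0}$. For each admissible $J$, the event $\{\|W\|\le3,\ \|W_{JJ}^{j_0}\|>j_0+3\}$ has probability at most $e^{-ck}$. By a union bound, w.h.p.
$$\|W_{JJ}^j\|\le Cb_1^j\qquad\text{for all }j\text{ and all admissible }J .$$

Next let $v\in\{u,\mathbf e\}$ and $v'\in\{u,\mathbf e,\zeta\}$, and condition on $\zeta$. W.h.p. $|\zeta|\le2$, and $u\cdot\zeta$ and $\mathbf e\cdot\zeta$ are $o_S(1)$. For fixed $j\ge1$, the quantity $v_J^\top W_{JJ}^jv'_J$ tends to zero in probability. This follows from orthogonal invariance and $k^{-1}\mathrm{tr}\,W_{JJ}^j\to0$. For $1\le j\le\frac1{10}\log(1/\tau)$, concentration bounds the probability that its modulus exceeds $\tau^{1/4}$, while $\|W\|\le3$, by $2\exp(-k\tau^{3/4})$. This also survives the union bound.

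For $\mathrm{Re}\,z\ge0$, put $g=1/(b+z)$ and expand
$$\mathsf R=(z+B_{JJ})^{-1}=g\sum_{j\ge0}(-gW_{JJ})^j .$$
Use the last estimate for small $j$ and the norm bound for the remaining $j$. Uniformly in $z$ and in admissible $J$, we obtain
$$\|\mathsf R\|\le C|g|,\qquad v_J^\top\mathsf Rv_J'=g(v\cdot v'+\epsilon),\qquad v_J^\top\mathsf RW_{JJ}u_J=g\epsilon .\tag{12}$$

*Step 2: stability.* We have $f_J=B_{JJ}u_J+t\mathbf e_J+\eta\zeta_J$, up to a vector of norm at most $3\sqrt\tau$. Omitting the subscript $J$, (12) gives
$$u^\top\mathsf Rf=g(b-b\eta^2+tm_0+\epsilon),\qquad \mathbf e^\top\mathsf Rf=g(bm_0+t+\epsilon),$$
$$u^\top\mathsf R\mathbf e=g(m_0+\epsilon),\qquad \mathbf e^\top\mathsf R\mathbf e=g(1+\epsilon).$$
The determinant formula for a rank-two perturbation yields
$$\frac{\det(z+M_{JJ})}{\det(z+B_{JJ})}=(1-u^\top\mathsf Rf)(1+\nu\,\mathbf e^\top\mathsf R\mathbf e)+\nu(u^\top\mathsf R\mathbf e)(\mathbf e^\top\mathsf Rf)=g^2\big[\chi(z)+\epsilon\nu(1+|z|)\big],$$
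where
$$\chi(z)=\nu\big(z+bm_0^2+b\eta^2\big)+(z+b\eta^2-tm_0)(z+b).$$
By (8), $\eta=o(m_0)$ and $t=o(\nu m_0)$. Thus
$$\chi(z)=z^2+\nu(1+o(1))z+\nu bm_0^2(1+o(1)).$$
Its roots are real, and equal to $-\nu(1+o(1))$ and $-bm_0^2(1+o(1))$. Hence $|\chi(z)|\ge c\nu(|z|+m_0^2)$ for $\mathrm{Re}\,z\ge0$, which dominates the error term. For every admissible $J$, all eigenvalues of $M_{JJ}$ therefore have positive real part.

*Step 3: an almost positive solution.* We look for $v>0$ on an admissible $J$, and $t'\in\mathbb R$, such that
$$\Gamma_J\binom v{t'}=\binom{f_J}{-1},\qquad\Gamma_J=\begin{pmatrix}B_{JJ}&\mathbf e_J\\-u_J^\top&0\end{pmatrix}.\tag{13}$$
By (12) at $z=0$ and the block inversion formula,
$$\det\Gamma_J=\det B_{JJ}\cdot u_J^\top B_{JJ}^{-1}\mathbf e_J>0,\qquad\|\Gamma_J^{-1}\|\le C/m_0\le t.\tag{14}$$
For the full index set, the solution $(v^0,t^0)$ is
$$v^0=u+\eta B^{-1}\zeta+(t-t^0)B^{-1}\mathbf e,\qquad t-t^0=\frac{b(\eta^2+\epsilon)}{m_0+\epsilon}=o(1/t).$$
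In particular, $|v^0-u|\le C\eta$.

The law of $B^{-1}\zeta$ is rotation invariant, and the law of $B^{-1}\mathbf e$ is invariant under rotations fixing $\mathbf e$. Both vectors have norm at most $C$. Their isotropic parts can thus be written as Gaussian vectors multiplied by factors at most $C/\sqrt k$. By (8), $\sqrt k\,u_n\ge c\ell^{3/4}\eta$. Let
$$E=\{n:|v_n^0-u_n|>u_n/2\}.$$
The law of large numbers shows that w.h.p. both $|E|/k$ and $|(v^0-u)_E|^2$ are at most $e^{-c\ell^{3/2}}$. Also $|u_E|\le2|(v^0-u)_E|$.

Let $V$ be the complement of $E\cup\mathcal F$. Then $v_n^0\ge u_n/2$ on $V$. The three quantities $|V^c|/k$, $|u_{V^c}|$ and $|v^0_{V^c}|$ are at most $e^{-c\ell^{3/2}}$.

*Step 4: exact positivity.* For $w\in\mathbb R^V$, write $w=w_+-w_-$ for its positive and negative parts. Define the continuous piecewise linear map
$$\Psi(w,t')=\big(B_{VV}w_+-w_-+t'\mathbf e_V,\ -u_V\cdot w_+\big).$$
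Consider the closed ball of radius $\tau$ around $(v_V^0,t^0)$. At any point of it, the indices with $w_n\le0$ satisfy $u_n\le2|w_n-v_n^0|$. They therefore carry $\sum u_n^2\le4\tau^2$, and by (8) they number at most $C\tau^2t^2k$.

Every orthant that meets the ball thus has an admissible set $J$ of positive coordinates. On that orthant, $\Psi$ is block triangular with diagonal blocks $\Gamma_J$ and the identity. By (14), it has positive determinant and an inverse of norm at most $Ct$.

We claim that the image of the ball contains the ball of radius $c\tau/t$ around $\Psi(v_V^0,t^0)$. Join this center to a generic target by a segment. Apart from its starting point, the segment avoids the images of all faces of codimension two, and it is transversal to the images of the facets. Lift it starting from $(v^0_V,t^0)$. At a facet the two adjacent determinants have the same sign, so the lift continues into the next orthant. By convexity it enters each orthant at most once. Its length is at most $Ct$ times that of the segment, so it stays in the ball. Compactness extends the claim to all targets.

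The point $(f_V,-1)$ is within $Ce^{-c\ell^{3/2}}\ll\tau/t$ of $\Psi(v_V^0,t^0)$, so it has a preimage $(w,t')$ in the ball. Then $v=w_+$ solves (13) on its support $J\subset V$, which is admissible.

*Step 5: the equilibrium.* Equation (13) says that $u\cdot v=1$ and $(\beta+\tilde A_{JJ})v=-t'\vec1$. Equivalently,
$$M_{JJ}v=(\nu\,\mathbf e\cdot v-t')\,\mathbf e_J .$$
Since $|v-u|\le C\eta$, we have $\mathbf e\cdot v\ge m_0/2$, and the coefficient on the right is positive. A positive multiple of $v$ is therefore an equilibrium. It is internally stable by Step 2.

Its threshold is $\hat t=t'/|v|$. Here $t'=t+o(1/t)$, and $u\cdot v=1$ gives $|v|^2=1+\eta^2+|v-u|^2=1+O(\eta^2)$. Hence $\hat t^2=t^2+O(\ell^{1/2})$. ∎

## E Completion of the proofs

*Proof of Theorem 1(ii).* We first bound the number of invaders of all candidate equilibria simultaneously. Put $j=\lceil k_0e^{\lambda\ell^2}\rceil$. Suppose an equilibrium has support $I$ with $|I|\le k$, a positive threshold with $\hat t^2/2\ge L-\lambda\ell^2+\ell$, and a set $T$ of $j$ invaders. Summing the invasion inequalities over $T$ gives
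$$|A_{TI}^\top\vec1\,|^2/j\ge2j(L-\lambda\ell^2+\ell).$$
For fixed $T$ and $I$, the left side is a $\chi^2_{|I|}$ variable. There are at most $e^{j(1+L-\lambda\ell^2)}$ choices of $T$ and $e^{CkL}$ choices of $I$. By (4), the probability that such a pair exists is at most $\exp(CkL-j(\ell-2))=o_S(1)$. Thus w.h.p. every equilibrium with such a support size and threshold has $\psi\le e^{\lambda\ell^2}\phi_{\rm May}$.

Now form $k$ disjoint blocks in the pool, each consisting of $Q$ groups of $\lceil Le^{\Lambda_*}\rceil$ species, with $Q$ as large as possible. Then
$$k\log Q=k_0\ell^2\big(K\lambda-\tfrac12-7\delta-o(1)\big).$$
There are $Q^k$ ways to choose one group from each block. Call a choice *successful* if there is an internally stable equilibrium that

- has all its residents in the chosen groups, with at most one in each;
- has at least $(1-\delta)k$ residents;
- has a positive threshold with $\hat t^2/2\ge L-\lambda\ell^2+\ell$.

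By Lemmas 7 and 8, a given choice is successful with probability $1-o_S(1)$, and this probability is the same for all choices. By Markov's inequality, w.h.p. at least half of the choices are successful.

An equilibrium determines the chosen group in all but at most $\delta k$ blocks, so it accounts for at most $Q^{\delta k}$ choices. Therefore $\mathcal N^{\rm st}(K,\lambda)\ge\frac12Q^{(1-\delta)k}$ w.h.p. Taking $\delta$ small proves the claim. ∎

*Proof of Corollary 2.* Recall that $\ell\sim\log\log\sigma$. For the upper bound, apply Theorem 1(ii) with $K=1$ and $\lambda$ slightly above $\frac12$. For the lower bound, take $\lambda$ slightly below $\frac12$ and choose $K>1$ with $K\lambda<\frac12$. By Lemma 2, w.h.p. every internally stable equilibrium has $\phi\le K\phi_{\rm May}$. By Theorem 1(i), w.h.p. none of these has $\psi\le e^{\lambda\ell^2}\phi_{\rm May}$. ∎

*Proof of the second part of Theorem 3.* Choose $K>1$ and $\lambda>\frac12$ with $K\lambda<\frac12+\frac\varepsilon5$. By Lemma 2 and Corollary 2, w.h.p. every internally stable equilibrium attaining $\psi_{\min}$ is counted by $\mathcal N(K,\lambda)$. For these parameters, the bound on the number of exceptions proved in Section B.4 is less than one. ∎
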